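# Riemannian Diffusion Adaptation on the Whole Manifold: Linear Speedup, a Sharp Rate, and Escape from Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Borsoi, Richard, and Sayed analyzed Riemannian diffusion adaptation for geodesically non-convex costs. They assume that the iterates never leave a small convex set, and their stationarity bound has a residual that does not vanish with the step size. We analyze the same recursion on any complete manifold with bounded curvature and positive injectivity radius, from an arbitrary common starting point and without confining the iterates. With $K$ agents and $T$ iterations, the squared gradient of the global cost decays as $(KT)^{-1/2}$, and the leading term depends on neither the curvature nor the graph. If the global cost has a Lipschitz Hessian, local time averages attain the faster rate $(KT)^{-4/7}$, up to logarithms. A lower bound shows that this rate is sharp for the method. If the gradient noise also excites every direction, the same averages are approximate second-order stationary points. As an application, we obtain convergence to the global optimum in distributed principal component analysis (PCA).

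## I. Introduction

Consider a network of $K$ agents that seek a solution of

$$\min_{w\in\mathcal M}\; J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w) \tag{1}$$

on a Riemannian manifold $\mathcal M$. Agent $k$ observes only stochastic gradients of its own cost $J_k$ and communicates only with its neighbors. The costs may be geodesically non-convex (g-non-convex). PCA on the Grassmann manifold is a typical instance. Its cost has saddle points, and its minimizer can be too far from the starting point for any small convex set to contain both.

### A. Related work

**Table I.** Guarantees for intrinsic decentralized stochastic methods with g-non-convex costs. Problem constants and logarithms are omitted. The mark † indicates a Lipschitz Hessian, and ‡ indicates noise in every direction.

| | Domain | Combination | Squared gradient | Second order |
|---|---|---|---|---|
| [1] | small convex set | one step | non-vanishing residual | no |
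| [3] | small convex set | exact Fréchet mean | $T^{-1/2}$ | no |
| **Theorem 2** | whole manifold | one step | $(KT)^{-1/2}$ | no |
| **Theorem 3**† | whole manifold | one step | $(KT)^{-4/7}$ | yes‡ |

The recursion studied here was proposed in [2]. Its g-non-convex analysis is due to Wang, Borsoi, Richard, and Sayed [1]. Their main result [1, Theorem 2] bounds a time-averaged squared gradient by an expression of the form

$$\mathcal O\big(1/(\mu T)\big)+\mathcal O\big((\zeta_2-\zeta_1\alpha)^{-2}\big)+\mathcal O(\mu), \tag{2}$$

where $\mu,\alpha$ are step sizes and $\zeta_1,\zeta_2$ are curvature constants. No choice of step sizes removes the middle term.

The closest later work is by Nguyen and Uribe [3]. They obtain the exact rate $T^{-1/2}$ on a compact convex domain, with bounded stochastic gradients and a common starting point. Their agents solve a Fréchet mean problem exactly at every iteration, and the lack of a recursion for the network mean is identified there as a main obstacle. Exact convergence for g-convex costs is studied in [4], [5].

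Extrinsic methods [6], [7] give first-order guarantees on compact embedded manifolds. Their variance-reduced versions [8] are faster, but need smooth sample gradients evaluated at two points. Saddle points on manifolds have been treated for a single agent, with finite-time bounds for perturbed methods [9]–[11] and asymptotically for stochastic gradient descent (SGD) [12].

In Euclidean space, linear speedup in $K$ is known for first-order stationarity [13], [14] and for saddle-point escape by diffusion [15], [16]. With a Lipschitz Hessian, centralized methods reach gradient norm $\epsilon$ from about $\epsilon^{-7/2}$ samples [17], [18]. This exponent is optimal for zero-respecting methods with bounded-variance gradient oracles [19].

### B. Contributions

We make four contributions.

1. We construct a network centroid that follows a Riemannian SGD recursion with a small predictable bias. The agents stay near it wherever it moves (Theorem 1).
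2. We obtain a bound on the gradient of $J$ that has no residual and exhibits linear speedup. Curvature enters only at order $\mu^4$ (Theorem 2).
3. We prove the faster rate together with second-order stationarity (Theorem 3). To our knowledge, this is the first second-order guarantee for decentralized optimization on general manifolds.
4. We show that the faster rate is sharp for the method (Theorem 4).

Section II collects the tools, and Section III states the algorithm and assumptions. Sections IV and V treat agreement and convergence, Section VI treats PCA, and Section VII concludes. The proofs are in the appendices.

## II. Background

We write $d$ for the geodesic distance, $\exp$ for the exponential map, and $\Gamma_y^z$ for parallel transport along the minimizing geodesic from $y$ to $z$. In formal statements and proofs, $\mathcal O(\cdot)$ and $\lesssim$ hide absolute constants only. The symbol $\widetilde{\mathcal O}$ also hides logarithms.

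If $\nabla J$ is $L$-Lipschitz with respect to parallel transport, then
$$J(\exp_z u)\le J(z)+\langle\nabla J(z),u\rangle+\tfrac L2\|u\|^2.$$
If $\nabla^2J$ is $\rho$-Lipschitz, then with $g=\nabla J(z)$ and $H=\nabla^2J(z)$,

$$\begin{aligned}
J(\exp_z u)&=J(z)+\langle g,u\rangle+\tfrac12\langle u,Hu\rangle+\mathcal O(\rho\|u\|^3),\\
\Gamma_{\exp_z u}^z\nabla J(\exp_z u)&=g+Hu+\mathcal O(\rho\|u\|^2)
\end{aligned} \tag{3}$$

for $\|u\|$ below the injectivity radius $\operatorname{inj}(\mathcal M)$; see [20, Section 10.4].

We need one geometric estimate. Bounds of this kind go back to Karcher [21] and appear in [9].

**Lemma 1.** *Let $\mathcal M$ be complete, with sectional curvatures in $[-\kappa,\kappa]$, and put $r_0\triangleq\min\{\operatorname{inj}(\mathcal M),\kappa^{-1/2}\}$. If $u\in T_y\mathcal M$ and $a\triangleq d(z,y)+\|u\|\le r_0/2$, then*

$$\exp_z^{-1}(\exp_y u)=\exp_z^{-1}(y)+\Gamma_y^z u+\mathcal O(\kappa a^2\|u\|). \tag{4}$$

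*If $a'\triangleq d(z,y)+d(z,y')\le r_0/4$, then*

$$\Gamma_y^z\exp_y^{-1}(y')=\exp_z^{-1}(y')-\exp_z^{-1}(y)+\mathcal O(\kappa a'^3). \tag{5}$$

*Proof.* See Appendix A.

We also use Pinelis' inequality [22, Theorem 3.5]. If $D_i$ are martingale differences in a Hilbert space and $\|D_i\|\le b_i$ for constants $b_i$, then
$$\mathbb P\Big(\big\|\textstyle\sum_iD_i\big\|^2\ge u\Big)\le2\exp\Big(-\frac{u}{2\sum_ib_i^2}\Big).$$

## III. The algorithm and assumptions

### A. Riemannian diffusion adaptation

All agents start from the same arbitrary point $w_0$. With constant step sizes $\mu>0$ and $\alpha\in(0,1]$, they run the recursion of [1], [2]:

$$\boxed{\begin{aligned}
\phi_{k,t+1}&=\exp_{w_{k,t}}\big(-\mu\widehat{\nabla J}_k(w_{k,t})\big),\\
w_{k,t+1}&=\exp_{\phi_{k,t+1}}\Big(\alpha\sum_{\ell=1}^Kc_{\ell k}\exp^{-1}_{\phi_{k,t+1}}(\phi_{\ell,t+1})\Big).
\end{aligned}} \tag{6}$$

Some initial agreement is necessary for a global result. Agents spaced evenly around a circle and joined in a ring with equal weights form a fixed point of the combination step.

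For the faster rate, agent $k$ reports the window average

$$\bar w_{k,t}\triangleq\exp_{w_{k,t}}\Big(\frac1n\sum_{j=0}^{n-1}\exp^{-1}_{w_{k,t}}(w_{k,t+j})\Big), \tag{7}$$

using any minimizing geodesic if there are several. This requires no communication and does not affect (6). Iterate averaging on manifolds was used for strongly convex problems in [23].

### B. Modeling conditions

**Assumption 1 (Graph).** The matrix $C=[c_{\ell k}]$ is nonnegative and doubly stochastic, and $\lambda\triangleq\|C-\frac1K\mathbf 1\mathbf 1^T\|_2<1$.

Put $A=[a_{\ell k}]\triangleq(1-\alpha)I+\alpha C$ and $\gamma\triangleq\alpha(1-\lambda)$. Then $\|A-\frac1K\mathbf 1\mathbf 1^T\|_2\le1-\gamma$.

**Assumption 2 (Manifold).** $\mathcal M$ is connected and complete, its sectional curvatures lie in $[-\kappa,\kappa]$, and $\operatorname{inj}(\mathcal M)>0$.

This covers every connected compact manifold and every connected Riemannian homogeneous space, including the positive definite matrices with the affine-invariant metric.

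**Assumption 3 (Costs).** Each $\nabla J_k$ is $L$-Lipschitz, $J(w_0)-\inf J\le\Delta$, and $\frac1K\sum_k\|\nabla J_k-\nabla J\|^2\le\varsigma^2$ on $\mathcal M$.

**Assumption 4 (Gradient noise).** Given the history $\mathcal F_t$, the vectors $\widehat{\nabla J}_k(w_{k,t})$ are independent across $k$. Each has norm at most $G$, second moment at most $G_2^2$, and mean within $\beta$ of $\nabla J_k(w_{k,t})$. Its centered part $s_{k,t+1}$ has second moment at most $\sigma^2$.

The main case is the unbiased one, with $\beta=0$ and $G_2=G$. The extra parameters let us handle unbounded noise by clipping.

The next two conditions are needed only from Section V-C on.

**Assumption 5 (Lipschitz Hessian).** $\nabla^2J$ is $\rho$-Lipschitz with $\rho>0$. Moreover, $\beta=0$ and $\|s_{k,t+1}\|\le\nu$. One may always take $\nu=2G$.

**Assumption 6 (Excitation).** There is $\sigma_0>0$ such that $\frac1K\sum_k\mathbb E\{\langle s_{k,t+1},u_k\rangle^2\mid\mathcal F_t\}\ge\sigma_0^2$ for all unit vectors $u_k\in T_{w_{k,t}}\mathcal M$.

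Throughout, the step size is required to satisfy

$$\mu L\le\frac\gamma2,\qquad \delta\triangleq\frac{2\mu G\sqrt K}{\gamma}\le c_0\min\Big\{\operatorname{inj}(\mathcal M),\sqrt{\gamma/\kappa}\Big\}, \tag{8}$$

where $c_0$ is an absolute constant fixed after Lemma 2.

## IV. Network agreement

### A. Linearization around a moving centroid

The combination step does not preserve the Fréchet mean. We therefore follow a reference point that is defined by its own recursion and is used only in the analysis.

**Definition 1 (Centroid).** Let $m_0=w_0$. Given $m_t$, put $x_{k,t}\triangleq\exp_{m_t}^{-1}(w_{k,t})$, $g_{k,t}\triangleq\Gamma_{w_{k,t}}^{m_t}\widehat{\nabla J}_k(w_{k,t})$, and

$$m_{t+1}\triangleq\exp_{m_t}\Big(\frac1K\sum_{k=1}^K(x_{k,t}-\mu g_{k,t})\Big). \tag{9}$$

Write $\mathbf x_t=\operatorname{col}\{x_{k,t}\}$ and $\mathbf g_t=\operatorname{col}\{g_{k,t}\}$. The Fréchet variance $\min_w\sum_kd^2(w_{k,t},w)$ is at most $\|\mathbf x_t\|^2$.

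**Lemma 2.** *Under Assumptions 1–4, suppose $\|\mathbf x_t\|\le\delta\le r_0/24$. Then the next step of (6) and (9) is well defined, and*

$$\Gamma_{m_{t+1}}^{m_t}x_{k,t+1}=\sum_\ell\Big(a_{\ell k}-\frac1K\Big)(x_{\ell,t}-\mu g_{\ell,t})+E_{k,t}, \tag{10}$$

*where, for an absolute constant $c_1$,*

$$\sum_k\|E_{k,t}\|\le c_1\kappa\delta^2\big(\|\mathbf x_t\|+\mu\|\mathbf g_t\|\big). \tag{11}$$

*Proof.* See Appendix B.

Seen from the centroid, the network thus obeys the Euclidean recursion up to a cubic error. We fix $c_0\triangleq\min\{1/24,(2c_1)^{-1/2}\}$, so that (8) gives $c_1\kappa\delta^2\le\gamma/2$.

### B. Agreement at all iterations

**Theorem 1.** *Under Assumptions 1–4 and (8), the algorithm is well defined and $\|\mathbf x_t\|\le\delta$ for all $t$, almost surely. With $\chi\triangleq\kappa\delta^2G_2/\gamma$,*

$$\frac1K\mathbb E\|\mathbf x_t\|^2\lesssim\mu^2\Big(\frac{\sigma^2}{\gamma}+\frac{\varsigma^2+\beta^2+\chi^2}{\gamma^2}\Big). \tag{12}$$

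*Proof.* See Appendix C.

The almost sure bound replaces the confinement assumption of [1]. The agents always share a small ball, and that ball is free to move across the manifold.

## V. Convergence analyses

### A. Evolution of the centroid

**Lemma 3.** *Under the conditions of Theorem 1, $d(m_t,m_{t+1})\le3\mu G$ and*

$$m_{t+1}=\exp_{m_t}\big(-\mu(\nabla J(m_t)+\bar s_{t+1}+b_t)\big). \tag{13}$$

*Here $\bar s_{t+1}\triangleq\frac1K\sum_k\Gamma_{w_{k,t}}^{m_t}s_{k,t+1}$ has conditional mean zero and conditional second moment at most $\sigma^2/K$. The vector $b_t$ is $\mathcal F_t$-measurable and satisfies*

$$\mathbb E\|b_t\|^2\lesssim\frac{L^2}K\mathbb E\|\mathbf x_t\|^2+\beta^2+\chi^2,\qquad
\|b_t\|\lesssim\beta+L\delta+\frac{\kappa G\delta^2}{\gamma}. \tag{14}$$

*Proof.* See Appendix D.

### B. Convergence in general g-non-convex cases

**Theorem 2.** *Under Assumptions 1–4 and (8), for every $T\ge1$,*

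$$\begin{aligned}
\frac1{KT}\sum_{t=0}^{T-1}\sum_{k=1}^K\mathbb E\|\nabla J(w_{k,t})\|^2\le{}&\frac{4\Delta}{\mu T}+\frac{2\mu L\sigma^2}{K}\\
&+\mathcal O\Big(\mu^2L^2\Big(\frac{\sigma^2}\gamma+\frac{\varsigma^2}{\gamma^2}\Big)+\beta^2+\frac{\mu^4\kappa^2K^2G^4G_2^2}{\gamma^6}\Big).
\end{aligned} \tag{15}$$

*Proof.* See Appendix E.

For $\sigma>0$ and $\mu=\sqrt{2K\Delta/(L\sigma^2T)}$, the first two terms add up to

$$4\sqrt{\frac{2L\Delta\sigma^2}{KT}}. \tag{16}$$

Take $\beta=0$ and keep the other problem constants fixed. Once $T$ is of order $K^3/\gamma^4$, condition (8) holds and (16) dominates the bound. The Euclidean analysis in [14] gives the same threshold.

*Relation to (2).* The quantity bounded in [1] is $K^{-2}\sum_k\|\nabla J_k(w_{k,t})\|^2$. It involves the local gradients, which need not vanish at a solution of (1). It is at most
$$\frac2K\Big(\|\nabla J(m_t)\|^2+\frac{L^2}{K}\|\mathbf x_t\|^2+\varsigma^2\Big),$$
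so our proof controls it too, with the explicit floor $2\varsigma^2/K$. Theorem 2 shows that the gradient of the global cost has no such floor.

*Unbounded noise.* Suppose that $\|\nabla J_k\|\le G_0$ and that the stochastic gradients are only independent and unbiased, with variance at most $\sigma^2$. Project them onto the ball of radius $G=\mu^{-2/3}$. Projection does not increase variance, and $(u-G)_+\le u^2/(4G)$. Hence Assumption 4 holds with $G_2^2=G_0^2+\sigma^2$ and $\beta=G_2^2/(4G)$. For small $\mu$, (8) holds and the remainder in (15) is of order $\mu^{4/3}$. Thus (16) is still the leading term.

### C. Faster convergence and escape from saddle points

Following Fang, Lin, and Zhang [17], we divide time into epochs that end when the trajectory leaves a small ball. Here the epochs belong to the analysis alone. The next lemma shows that displacement forces descent in a quadratic model, for either sign of the curvature and for arbitrary perturbations.

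**Lemma 4.** *Let $q(y)=\langle g,y\rangle+\frac12\langle y,Hy\rangle$, with $H$ symmetric and $\mu\|H\|\le\frac12$. Let $y_0=0$ and $y_i=y_{i-1}-\mu(g+Hy_{i-1}+\zeta_i)$. Then, for $j\ge1$,*

$$q(y_j)\le-\frac{\|y_j\|^2}{4\mu j}+\frac12\Big\|\sum_{i=1}^jW_{j,i}\zeta_i\Big\|^2,\qquad
\|W_{j,i}\|^2\le\frac{2\mu}{\min\{i,j+1-i\}}, \tag{17}$$

*where $W_{j,i}=\psi_{j,i}(H)$ for scalar functions $\psi_{j,i}$ that depend only on $\mu$.*

*Proof.* See Appendix F.

Given $\epsilon>0$ and $\vartheta\in(0,1)$, put $\bar\rho\triangleq\rho+\kappa G$. Choose a radius $R$, an integer window length $n$, and the step size according to

$$R=\sqrt{\frac{\vartheta\epsilon}{\bar\rho}},\qquad n\ge\frac{\nu^2(1+\log2n)^2}{\vartheta K\epsilon^2},\qquad\mu=\frac R{n\epsilon}. \tag{18}$$

We require

$$R\le c_0r_0,\qquad\mu L\le\frac\gamma2,\qquad\delta\le\min\Big\{\frac{\vartheta\epsilon}L,\frac{\sqrt\gamma R}2\Big\}. \tag{19}$$

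These conditions imply (8). They hold for all sufficiently small $\epsilon$, because $R$ is of order $\epsilon^{1/2}$ while $\mu$ and $\delta$ are at most of order $\epsilon^{3/2}$.

Set $\tau\triangleq K\epsilon^2/(\mu\sigma_0^2)$ under Assumption 6, and $\tau\triangleq\infty$ otherwise.

**Definition 2 (Epochs).** Let $t_0=0$. Let $t_{i+1}$ be the first $t>t_i$ at which $d(m_{t_i},m_t)\ge R$ or $t=t_i+n$. Epoch $i$ *exits* if $d(m_{t_i},m_{t_{i+1}})\ge R$. It is *active* if it exits or if $\lambda_{\min}(\nabla^2J(m_{t_i}))<-\tau$.

**Lemma 5.** *Under Assumptions 1–5, (18), and (19),*

$$\mathbb E\{J(m_{t_{i+1}})-J(m_{t_i})\mid\mathcal F_{t_i}\}\le-\frac{\epsilon R}8\,\mathbb P(\text{epoch } i\text{ is active}\mid\mathcal F_{t_i})+\mathcal O(\vartheta\epsilon R). \tag{20}$$

*Proof.* See Appendix G.

Near a saddle point, the descent in (20) comes from noise acting along a direction of negative curvature, as in [15]. Since $J$ is bounded below, active epochs must be rare. This leads to the main result.

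**Theorem 3.** *There is an absolute constant $c_2\in(0,1)$ with the following property. Let $p\in(0,1)$ and $\vartheta=c_2p$, and suppose that Assumptions 1–5, (18), and (19) hold. Let*
$$T\ge n\max\{1,\Delta/(\vartheta\epsilon R)\},$$
*and draw $t$ uniformly from $\{0,\dots,T-1\}$, independently of the data. Then, for each agent $k$, with probability at least $1-p$,*

$$\|\nabla J(\bar w_{k,t})\|\le7\epsilon. \tag{21}$$

*Under Assumption 6, on the same event,*

$$\lambda_{\min}\big(\nabla^2J(\bar w_{k,t})\big)\ge-\tau-7\rho R. \tag{22}$$

*For small $\epsilon$, the least admissible $n$ and $T$ give*

$$T=\widetilde{\mathcal O}\Big(\frac{\Delta\nu^2\sqrt{\rho+\kappa G}}{p^{5/2}\,K\,\epsilon^{7/2}}\Big),\qquad
\tau+7\rho R=\widetilde{\mathcal O}\Big(\frac{\nu^2}{p^{3/2}\sigma_0^2}\sqrt{(\rho+\kappa G)\,\epsilon}\Big). \tag{23}$$

*Proof.* See Appendix H.

At most $2T$ iterations are run, each with one sample per agent and one communication round. The squared gradient therefore decays as $(KT)^{-4/7}$, up to logarithms. The graph and the injectivity radius affect only how small $\epsilon$ must be. No bound on derivatives of the curvature is needed, and the sample gradients need not be Lipschitz.

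### D. Sharpness of the rate

**Theorem 4.** *Fix $K$, positive constants $L,\rho,\Delta,\nu$, and $G\ge2\nu$. Let $\mathcal M=\mathbb R$, $C=\frac1K\mathbf 1\mathbf 1^T$, and $\alpha=1$. There is $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$.*

*Suppose that $\mu\le1/L$ and $1\le n\le T$ give $\mathbb P(|J'(\bar w_{k,t})|\le\epsilon)\ge0.999$, with $t$ drawn as in Theorem 3, on every problem satisfying Assumptions 3–5 with these constants. Then*

$$T\gtrsim\frac{\Delta\nu^2\sqrt\rho}{K\epsilon^{7/2}}. \tag{24}$$

*Proof.* See Appendix I.

For fixed $p\le10^{-3}$, the dependence of $T$ on $\epsilon,K,\Delta,\nu,\rho$ in (23) is therefore sharp up to logarithms, whatever constant step size $\mu\le 1/L$ and window length are chosen. We do not claim that the term $\kappa G$ is necessary.

## VI. Example application

Let $\mathcal M$ be the Grassmann manifold of $P$-dimensional subspaces of $\mathbb R^D$, represented by orthonormal matrices $U$. Let $J_k(U)=-\frac12\mathbb E\|U^T\omega_k\|^2$, where the data $\omega_k$ are bounded and independent across agents and time. Assumptions 2–5 hold by compactness and smoothness. If necessary, Assumption 6 can be enforced by adding a uniformly random unit tangent vector to each stochastic gradient.

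Write $\Sigma=\frac1K\sum_k\mathbb E\,\omega_k\omega_k^T$ in blocks $\Sigma_{ij}$ with respect to the basis $[U,U_\perp]$. Then $\|\nabla J(U)\|=\|\Sigma_{21}\|_F$. For unit vectors $u,v$, the Hessian in the direction $U_\perp uv^T$ equals $v^T\Sigma_{11}v-u^T\Sigma_{22}u$. With $\tau'=\tau+7\rho R$, inequality (22) therefore gives $\lambda_{\max}(\Sigma_{22})\le\lambda_{\min}(\Sigma_{11})+\tau'$.

The sum of the $P$ largest eigenvalues is subadditive. It is at most $\operatorname{tr}\Sigma_{11}+P\tau'$ for the block-diagonal part of $\Sigma$, and at most $\sqrt P\|\Sigma_{21}\|_F$ for the off-diagonal part. Hence, with probability at least $1-p$,

$$J(\bar w_{k,t})-\min J\le\tfrac12\big(P\tau'+7\sqrt P\,\epsilon\big).$$

The right side tends to zero with $\epsilon$. Each agent thus approaches the globally optimal value from any starting subspace, including a saddle point, and no eigengap is required.

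## VII. Conclusion

A recursively defined centroid turns Riemannian diffusion adaptation into a slightly biased Riemannian SGD. This gives global convergence with linear speedup. Under a Lipschitz Hessian it also gives a sharp faster rate and, with exciting noise, second-order stationarity.

Some limitations remain. The Hessian tolerance contains the factor $\nu^2/\sigma_0^2\ge\dim\mathcal M$, and the dependence on $1/p$ is polynomial. Incomplete manifolds, such as the fixed-rank matrices with the embedded metric, are not covered.

## Appendix A. Proof of Lemma 1

The geodesic $c(s)=\exp_y(su)$, $s\in[0,1]$, stays within distance $a$ of $z$. Hence $x(s)=\exp_z^{-1}c(s)$ is smooth and $\|x(s)\|\le a$. Put $f(s,\theta)=\exp_z(\theta x(s))$ and $U(s)=\Gamma_{c(s)}^zc'(s)$, so that $\|U(s)\|=\|u\|$.

For fixed $s$, express the Jacobi field $\partial_sf$ in a parallel frame as $Y(\theta)$. It satisfies
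$$Y(0)=0,\qquad Y'(0)=x'(s),\qquad Y(1)=U(s),\qquad \|Y''\|\le\kappa a^2\|Y\|.$$
Since $\kappa a^2\le\frac14$, integrating twice gives $\max\|Y\|\le\frac87\|x'\|$ and $\|U-x'\|\le\frac47\kappa a^2\|x'\|$. It follows that $\|x'\|\le\frac76\|u\|$, and so
$$\|\partial_sf\|\le\tfrac43\|u\|,\qquad\|x'(s)-U(s)\|\le\kappa a^2\|u\|.$$

Let $V(s,\theta)$ be parallel in $\theta$, with $V(s,1)=c'(s)$. Then $D_sV$ vanishes at $\theta=1$ and equals $U'(s)$ at $\theta=0$. Up to sign, $D_\theta D_sV$ is the curvature tensor applied to $(\partial_\theta f,\partial_sf,V)$. By polarization this tensor has norm $\mathcal O(\kappa)$. Therefore $\|U'(s)\|\lesssim\kappa a\|u\|^2\le\kappa a^2\|u\|$.

We conclude that $x'(s)=U(0)+\mathcal O(\kappa a^2\|u\|)$, and integration over $s$ gives (4). Taking $u=\exp_y^{-1}(y')$, for which $a\le2a'$, gives (5). ∎

## Appendix B. Proof of Lemma 2

Drop the time index, and mark time $t+1$ by $+$. Put $r_k=\|x_k\|+\mu\|g_k\|$ for $k=1,\dots,K$, and $\mathbf r=\operatorname{col}\{r_k\}$. Since $\mu\|\mathbf g\|\le\gamma\delta/2$,
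$$\|\mathbf r\|\le\|\mathbf x\|+\mu\|\mathbf g\|\le\tfrac32\delta.$$

We have $d(m,\phi_k)\le r_k$ and $w_k^+=\exp_{\phi_k}(u_k)$, where
$$u_k=\sum_\ell a_{\ell k}\exp_{\phi_k}^{-1}(\phi_\ell),\qquad\|u_k\|\le r_k+\sum_\ell a_{\ell k}r_\ell.$$
Also $d(m,m^+)\le\frac1K\sum_\ell r_\ell$. Thus $d(m,w_k^+)+d(m,m^+)\le6\delta\le r_0/4$. All inverse exponential maps below are therefore defined, and Lemma 1 applies.

Let $\Theta_k=\kappa\big(r_k^3+\sum_\ell a_{\ell k}r_\ell^3+\frac1K\sum_\ell r_\ell^3\big)$. Applying (4), (5), (4), and (5) in turn, together with Jensen's inequality, gives

$$\begin{aligned}
\exp_m^{-1}(\phi_k)&=x_k-\mu g_k+\mathcal O(\kappa r_k^3),\\
\Gamma_{\phi_k}^mu_k&=\textstyle\sum_\ell a_{\ell k}\exp_m^{-1}(\phi_\ell)-\exp_m^{-1}(\phi_k)+\mathcal O(\Theta_k),\\
\exp_m^{-1}(w_k^+)&=\textstyle\sum_\ell a_{\ell k}(x_\ell-\mu g_\ell)+\mathcal O(\Theta_k),\\
\Gamma_{m^+}^mx_k^+&=\exp_m^{-1}(w_k^+)-\exp_m^{-1}(m^+)+\mathcal O(\Theta_k).
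\end{aligned}$$

By (9), this is (10) with $\|E_k\|\lesssim\Theta_k$. Double stochasticity gives
$$\sum_k\Theta_k=3\kappa\sum_kr_k^3\le3\kappa\|\mathbf r\|^3\lesssim\kappa\delta^2\|\mathbf r\|,$$
which proves (11). ∎

## Appendix C. Proof of Theorem 1

If $\|\mathbf x_t\|\le\delta$, then Lemma 2 and $c_1\kappa\delta^2\le\gamma/2$ give

$$\|\mathbf x_{t+1}\|\le(1-\gamma/2)\big(\|\mathbf x_t\|+\mu\|\mathbf g_t\|\big)\le(1-\gamma/2)(1+\gamma/2)\delta\le\delta. \tag{25}$$

Since $\mathbf x_0=0$, the almost sure claims follow by induction.

Let $N_t=(\mathbb E\|\mathbf x_t\|^2)^{1/2}$. By Minkowski's inequality, (25) gives $N_{t+1}\le(1-\gamma/2)(N_t+\mu G_2\sqrt K)$. Hence $N_t+\mu G_2\sqrt K\le2\mu G_2\sqrt K/\gamma$ for all $t$, and (11) yields

$$\Big(\mathbb E\big(\textstyle\sum_k\|E_{k,t}\|\big)^2\Big)^{1/2}\le2c_1\mu\sqrt K\chi. \tag{26}$$

Subtracting $\nabla J(m_t)$ from every $g_{\ell,t}$ leaves (10) unchanged. After this subtraction, the stacked gradient has a conditional mean of norm at most $L\|\mathbf x_t\|+(\varsigma+\beta)\sqrt K$. Its conditional variance is at most $K\sigma^2$. Therefore

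$$N_{t+1}\le(1-\gamma)\Big[\big((1+\mu L)N_t+\mu(\varsigma+\beta)\sqrt K\big)^2+\mu^2K\sigma^2\Big]^{1/2}+2c_1\mu\sqrt K\chi.$$

Define
$$N=\frac{4\mu\sqrt K(\varsigma+\beta+2c_1\chi)}{\gamma}+2\mu\sigma\sqrt{K/\gamma}.$$
If $N=0$, then every $N_t$ is zero. Otherwise, suppose $N_t\le N$. Using $\sqrt{u^2+v^2}\le u+v^2/(2u)$ and $(1-\gamma)(1+\mu L)\le1-\gamma/2$, we get

$$N_{t+1}\le(1-\gamma/2)N+\mu\sqrt K(\varsigma+\beta+2c_1\chi)+\frac{\mu^2K\sigma^2}{2N}\le N,$$

because each of the last two summands is at most $\gamma N/4$. This proves (12). ∎

## Appendix D. Proof of Lemma 3

Let $\bar x_t=\frac1K\sum_kx_{k,t}$. Then (9) is (13) with
$$b_t=\frac1K\sum_k\big(\mathbb E\{g_{k,t}\mid\mathcal F_t\}-\nabla J_k(m_t)\big)-\frac{\bar x_t}{\mu}.$$
In particular, $\|b_t\|\le\beta+L\|\mathbf x_t\|/\sqrt K+\|\bar x_t\|/\mu$. The claims on $\bar s_{t+1}$ follow from conditional independence.

We have $\bar x_0=0$. For $t\ge1$, averaging (10) over $k$ cancels its linear part, so $\|\bar x_t\|\le\frac1K\sum_k\|E_{k,t-1}\|$. Now (26) gives the first bound in (14). Moreover, (11) gives
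$$\frac{\|\bar x_t\|}\mu\le\frac{3c_1\kappa\delta^3}{2K\mu}\le\frac{3c_1\kappa\delta^2G}{\gamma}\le\frac32G.$$
This proves the second bound in (14), and also $d(m_t,m_{t+1})\le\|\bar x_t\|+\mu G\le3\mu G$. ∎

## Appendix E. Proof of Theorem 2

Put $g=\nabla J(m_t)$. By smoothness, (13), and $\mu L\le1$,

$$\begin{aligned}
\mathbb E\{J(m_{t+1})\mid\mathcal F_t\}&\le J(m_t)-\mu\langle g,g+b_t\rangle+\frac\mu2\|g+b_t\|^2+\frac{\mu^2L\sigma^2}{2K}\\
&=J(m_t)-\frac\mu2\|g\|^2+\frac\mu2\|b_t\|^2+\frac{\mu^2L\sigma^2}{2K}.
\end{aligned}$$

Summing over $t$ gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(m_t)\|^2\le\frac{2\Delta}{\mu T}+\frac{\mu L\sigma^2}K+\sup_t\mathbb E\|b_t\|^2.$$
Also $\|\nabla J(w_{k,t})\|^2\le2\|\nabla J(m_t)\|^2+2L^2\|x_{k,t}\|^2$. To obtain (15), insert (12) and (14), and use $\mu L\le\gamma/2$ and $\chi^2=16\mu^4\kappa^2K^2G^4G_2^2/\gamma^6$. ∎

## Appendix F. Proof of Lemma 4

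Diagonalize $H$ and consider one coordinate, with eigenvalue $h$. Put
$$a=1-\mu h>0,\qquad S=\sum_{l=0}^{j-1}a^l,\qquad\bar\zeta=\frac1S\sum_{i=1}^ja^{j-i}\zeta_i.$$
Then $y_j=-\mu S(g+\bar\zeta)$. Eliminating $g$ and using $\mu hS=1-a^j$, we find
$$q(y_j)=-By_j^2-\bar\zeta y_j\le-\frac B2y_j^2+\frac{\bar\zeta^2}{2B},\qquad B\triangleq\frac{1+a^j}{2\mu S}.$$

Since $S\le j(1+a^j)$, we have $B\ge1/(2\mu j)$. Define $\psi_{j,i}(h)=a^{j-i}/(S\sqrt B)$. Summing over the coordinates gives the first part of (17).

It remains to bound
$$\psi_{j,i}(h)^2=\frac{2\mu\,a^{2(j-i)}}{S(1+a^j)}\le\frac{2\mu\, a^{j-i}}S,$$
where we used $a^{j-i}\le1+a^j$. If $a\le1$, then $S\ge(j+1-i)a^{j-i}$. If $a\ge1$, then $S\ge i\,a^{j-i}$. This gives the second part. ∎

## Appendix G. Proof of Lemma 5

*Step 1: the local model.* Let $t$ be a stopping time, and let $z$ be an $\mathcal F_t$-measurable point with $d(z,m_t)\le R$. Put
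$$g=\nabla J(z),\quad H=\nabla^2J(z),\quad y_j=\exp_z^{-1}(m_{t+j}),\quad \xi_{j+1}=\Gamma_{m_{t+j}}^z\bar s_{t+j+1}.$$
From the first $j$ with $\|y_j\|>4R$ onward, set $\xi_{j+1}=0$ instead.

Each centroid step has length at most $3\mu G\le R$. Before the time just described, (3), (4), and (13) therefore give

$$y_{j+1}=y_j-\mu(g+Hy_j+\xi_{j+1}+e_{j+1}),\qquad\|e_{j+1}\|\le\eta. \tag{27}$$

By (14), (18), and (19), the constant $\eta$ satisfies
$$\eta\lesssim L\delta+\kappa G\delta^2/\gamma+\rho R^2+\kappa GR^2\lesssim\vartheta\epsilon.$$

For the rest of the proof, take $t=t_i$ and $z=m_{t_i}$, and condition on $\mathcal F_{t_i}$. Let $\mathcal T=t_{i+1}-t_i$, and let $\pi$ be the probability that the epoch exits. Then $y_0=0$ and $\|y_{\mathcal T}\|\le2R$. With $q$ as in Lemma 4, (3) gives

$$J(m_{t_{i+1}})-J(m_{t_i})\le q(y_{\mathcal T})+\mathcal O(\vartheta\epsilon R). \tag{28}$$

*Step 2: exits.* By (17), for $j\le n$,
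$$\sum_l\|W_{j,l}\|^2\le4\mu(1+\log n),\qquad\Big(\sum_l\|W_{j,l}\|\Big)^2\le32\mu n.$$

Let $Z=\max_{j\le n}\|\sum_{l\le j}W_{j,l}\xi_l\|^2$. For fixed $j$, split each $\xi_l$ into its $K$ conditionally independent summands. The sum becomes a martingale with $K$ increments of norm at most $\|W_{j,l}\|\nu/K$ for each $l$. Pinelis' inequality and a union bound over $j$ give
$$\mathbb P(Z\ge u)\le2n\,e^{-u/(2V)},\qquad V=4\mu\nu^2(1+\log n)/K.$$
Integrating this tail bound and using (18), we get
$$\mathbb EZ\le2V(1+\log2n)\le8\mu n\vartheta\epsilon^2=8\vartheta\epsilon R.$$

Lemma 4 holds pathwise, so it applies at $j=\mathcal T$:
$$q(y_{\mathcal T})\le-\frac{\|y_{\mathcal T}\|^2}{4\mu n}+Z+32\mu n\eta^2.$$
Since $\mu n=R/\epsilon$,

$$\mathbb E\,q(y_{\mathcal T})\le-\frac{\epsilon R}4\pi+\mathcal O(\vartheta\epsilon R). \tag{29}$$

Together with (28), this proves (20) when $\lambda_{\min}(H)\ge-\tau$.

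*Step 3: saddle points.* Suppose that $Hv=hv$ with $\|v\|=1$ and $h<-\tau$. Then Assumption 6 is in force, and $\mu\tau\le\mu L\le\frac12$.

Split $q=q_v+q_\perp$ along $v$ and its orthogonal complement. The matrices $W_{j,l}$ commute with the projection onto $v^\perp$. Lemma 4 on that subspace therefore gives $q_\perp(y_{\mathcal T})\le Z+32\mu n\eta^2$.

For $j<\mathcal T$, write $D=\langle g+Hy_j,v\rangle$, $\xi=\langle\xi_{j+1},v\rangle$, and $e=\langle e_{j+1},v\rangle$. By (27),
$$q_v(y_{j+1})-q_v(y_j)=-\mu D(D+\xi+e)+\frac{h\mu^2}2(D+\xi+e)^2.$$
Given $\mathcal F_{t+j}$, the first term has mean at most $-\mu D^2+\mu|D|\eta\le\mu\eta^2/4$.

For the second term, use $(D+\xi+e)^2\ge\frac12(D+\xi)^2-\eta^2$. By independence and Assumption 6, $\xi$ has conditional variance at least $\sigma_0^2/K$. The conditional mean of the whole increment is therefore at most
$$\frac{\mu\eta^2}2-\frac{\tau\mu^2\sigma_0^2}{4K}=\frac{\mu\eta^2}2-\frac{\mu\epsilon^2}4.$$

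Sum over $j<\mathcal T$, use $n(1-\pi)\le\mathbb E\mathcal T\le n$, and add the bound on $q_\perp$. This gives

$$\mathbb E\,q(y_{\mathcal T})\le-\frac{\epsilon R}4(1-\pi)+\mathcal O(\vartheta\epsilon R). \tag{30}$$

Averaging (29) and (30) and inserting the result in (28) proves (20) in this case too. ∎

## Appendix H. Proof of Theorem 3

*Step 1: active epochs are rare.* Let $N_a$ count the active epochs with $t_i<2T$. An inactive epoch has length $n$, so at most $2T/n+1\le3T/n$ inactive epochs start before time $2T$.

Multiply (20) by the $\mathcal F_{t_i}$-measurable indicator of $\{t_i<2T\}$, take expectations, and sum over $i<2T$. The cost increments telescope, so
$$-\Delta\le-\frac{\epsilon R}8\mathbb EN_a+\mathcal O(\vartheta\epsilon R)\Big(\mathbb EN_a+\frac{3T}n\Big).$$
For small $c_2$, this gives
$$\mathbb EN_a\lesssim\frac{\Delta}{\epsilon R}+\frac{\vartheta T}n\lesssim\frac{\vartheta T}n.$$

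Call a time $t\in[t_i,t_{i+1})$ *regular* if epochs $i$ and $i+1$ are both inactive. For $t<T$, both of these epochs start before $2T$. Each active epoch makes at most $2n$ times irregular. The random time is therefore irregular with probability at most $2n\,\mathbb EN_a/T\lesssim\vartheta$.

*Step 2: the gradient at regular times.* For each fixed $t$, use the local model (27) with $z=w_{k,t}$. The $\xi_j$ are martingale differences, so $\bar\xi=\frac1n\sum_{j=1}^n\xi_j$ satisfies $\mathbb E\|\bar\xi\|^2\le\nu^2/(Kn)\le\vartheta\epsilon^2$. Thus $\mathbb P(\|\bar\xi\|>\epsilon)\le\vartheta$.

For small $c_2$, with probability at least $1-p$, the random time is regular and $\|\bar\xi\|\le\epsilon$. We work on this event.

The points $z$ and $m_t,\dots,m_{t+n}$ all lie within $2R$ of $m_{t_i}$. Hence $\|y_j\|\le4R$ for $j\le n$, and (27) holds throughout the window. Put $\bar y=\frac1n\sum_{j<n}y_j$. Summing (27) gives
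$$\|g+H\bar y\|\le\frac{\|y_0-y_n\|}{\mu n}+\|\bar\xi\|+\eta\le6\epsilon+\eta.$$

By Theorem 1 and (4), $\exp_z^{-1}(w_{k,t+j})=y_j+\mathcal O(\delta)$, and this vector has norm at most $5R$. Therefore $\bar w_{k,t}=\exp_z(u)$ with $u=\bar y+\mathcal O(\delta)$ and $\|u\|\le5R$. By (3),
$$\|\nabla J(\bar w_{k,t})\|\le\|g+H\bar y\|+\mathcal O(L\delta+\rho R^2)\le6\epsilon+\mathcal O(\vartheta\epsilon)\le7\epsilon,$$
again for small $c_2$. This is (21).

*Step 3: the Hessian and the complexity.* Epoch $i$ is inactive, so $\lambda_{\min}(\nabla^2J(m_{t_i}))\ge-\tau$. Since $d(m_{t_i},\bar w_{k,t})\le7R$, Assumption 5 gives (22).

For small $\epsilon$, the least $n$ in (18) is $\widetilde{\mathcal O}(\nu^2/(\vartheta K\epsilon^2))$. Substituting it into $T=\lceil n\Delta/(\vartheta\epsilon R)\rceil$ and $\tau=Kn\epsilon^3/(R\sigma_0^2)$ gives (23). ∎

## Appendix I. Proof of Theorem 4

Take $J_k=J$ and $w_0=0$. All agents then share one iterate $w_t$, which performs SGD with their averaged noise, and (7) is an arithmetic mean $\bar w_t$. Below, "small $\epsilon$" depends only on the constants fixed in the theorem.

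*Step 1: the step size cannot be too small.* Use no noise, and let $J'=-2\epsilon$ on $(-\infty,\Delta/(4\epsilon)]$. To the right of this interval, let $J''$ be a triangular bump with slopes $\pm\rho$ and area $2\epsilon$, after which $J'=0$. For small $\epsilon$, this problem is admissible.

If $T\le\Delta/(16\mu\epsilon^2)$, the first $2T$ iterates stay in the region where $J'=-2\epsilon$. So does every possible output, which contradicts the hypothesis. Hence

$$T>\frac\Delta{16\mu\epsilon^2}. \tag{31}$$

*Step 2: the step size cannot be too large.* Put $a=15\sqrt{\epsilon/\rho}$ and $h=\mu\rho a$, and suppose that $\mu\ge K\rho a^3/\nu^2$. Define $J$ by
$$J'(0)=0,\qquad J''(w)=\rho\max\{0,\,4a-|w-2a|\}.$$
This function is minimized at $0$. On $[-2a,2a]$ we have $J'(w)=2\rho aw+\rho w^2/2$, so $J'(w)/w\in[\rho a,3\rho a]$ for $w\ne0$.

When $|w_t|<a$, let the agents' noises be independent uniform signs times $\sqrt{K\rho a^3/\mu}\le\nu$. Otherwise, let them be zero.

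For small $\epsilon$, this problem is admissible and $h\le1/(7K)$. The gradient step does not increase $|w_t|$, and the noise step has size at most $a\sqrt{Kh}\le a$. Thus $|w_t|\le2a$ for all $t$.

When present, the noise step has variance $ha^2$. Since $\mathbb P(|w_t|<a)\ge1-\mathbb Ew_t^2/a^2$, we obtain
$$\mathbb Ew_{t+1}^2\ge(1-7h)\mathbb Ew_t^2+ha^2,\qquad
\mathbb Ew_{t+1}=(1-2h)\mathbb Ew_t-\frac h{2a}\mathbb Ew_t^2.$$
The first relation gives $\mathbb Ew_t^2\ge a^2/14$ for $t\ge\lceil1/(7h)\rceil$. The second gives $\mathbb Ew_t\le0$ for all $t$, and $\mathbb Ew_t\le-a/112$ once a further $\lceil1/(2h)\rceil$ steps have passed.

Consequently, $\mathbb E\bar w_t\le-a/112$ for all $t\ge1/h$ and every window length. As $\bar w_t\ge-2a$, it follows that
$$\mathbb P(\bar w_t\le-a/224)\ge1/448.$$
On this event, $|J'(\bar w_t)|\ge\rho a^2/224>\epsilon$.

By (31), $hT>\Delta\rho a/(16\epsilon^2)$. For small $\epsilon$, at least half of the times $t<T$ therefore satisfy $t\ge1/h$. The failure probability is then at least $1/896>0.001$, a contradiction.

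We conclude that $\mu<K\rho a^3/\nu^2$. Substituting this bound in (31) gives (24). ∎
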